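\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\nnz}{nnz}

\title{Low-rank matrix approximation without a stored basis:\\
Design, analysis, and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized block Krylov iteration finds a rank-$s$ approximation of an $L\times N$ matrix with about $s/\sqrt\gamma$ matrix--vector products, where $\gamma$ is an accuracy parameter or a spectral gap. It also stores about that many long vectors. This paper determines how much storage the Krylov rate requires.

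First, we present a finite-precision algorithm that uses $s\gamma^{-1/2-o(1)}$ products and $L+N+s^2$ bits of working storage, up to logarithmic factors. It alternates Chebyshev polynomials with parallel sums, and it never stores or orthogonalizes a basis. Second, we prove that the term $s^2$ cannot be removed. A randomized algorithm that has $S$ bits of storage and emits the singular vectors one by one needs $\Omega(s^2/\sqrt{\gamma S})$ products, even when the products are exact and all other computation is free.
\end{abstract}

\section{Motivation}

Many scientific computations require the leading singular values and vectors of a matrix $A\in\R^{L\times N}$ that is available only through products $x\mapsto Ax$ and $y\mapsto A^*y$. When the singular values decay slowly, the standard tools are randomized subspace iteration (\texttt{RSI}) and randomized block Krylov iteration (\texttt{RBKI}). Up to logarithms, they reach the spectral-norm error $(1+\gamma)\sigma_{s+1}(A)$ with $s/\gamma$ and $s/\sqrt\gamma$ products, respectively \cite{HMT,MM}.

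Tropp and Webber \cite{TW} compare these methods and recommend \texttt{RBKI}, with one reservation. It keeps its entire Krylov basis, so \texttt{RSI} may be the better choice for an abstract operator when memory is scarce. They also raise the problem of reducing or removing the orthogonalization steps. In very high dimensions, even the $s$ vectors kept by \texttt{RSI} can be too many. We therefore ask:
\begin{quote}
How much working storage is needed to compute a truncated singular value decomposition at the Krylov rate?
\end{quote}
Up to subpolynomial factors, the answer is room for one long vector and one $s\times s$ matrix. The basis can be discarded, and the small matrix cannot.

\section{Storage for matrix approximation: Overview}

This section fixes the computational model, explains the main obstacle, and summarizes the results.

\subsection{Framework}\label{sec:model}

We count the number $T$ of products with $A$ or $A^*$ and the number $S$ of \emph{bits} of working storage. Bits are the appropriate unit because a short recurrence can hide a large amount of storage in the precision of its vectors. The singular vectors are sent, each one in full, to a write-only output stream.

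Our upper bound uses the strict reading of this model. Arithmetic has finite precision, the products are rounded, and temporary vectors and random seeds count toward $S$.

Our lower bound uses the generous reading. The algorithm has a state in $\{0,1\}^S$ and free access to a random tape. At each step it selects a query as a function of the step number, the state, and the tape. It receives the exact product. Using all of this information, it chooses its next state and emits any number of real vectors. These choices may be arbitrary measurable functions.

\subsection{Illustrative comparison}

Suppose that $L\le N$, that $\sigma_{s+1}=1$, and that the leading singular values are spread over $[1+\gamma,2]$. To avoid storing a basis, we can apply a filter to one test vector at a time and keep only a small sketch of the result.

The difficulty lies in the choice of filter. A Chebyshev polynomial of degree $\gamma^{-1/2}$ separates $1+\gamma$ from $[0,1]$, but its value at $2$ is $\exp(\Theta(\gamma^{-1/2}))$. Each coordinate must then carry about $\gamma^{-1/2}$ bits. A polynomial that remains bounded on $[0,2]$ avoids this cost, but Bernstein's inequality forces its degree up to $1/\gamma$. The usual remedy is to project out the large singular vectors as they converge, which means storing them. Ignoring logarithms, the options are as follows.

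\begin{center}
\begin{tabular}{lll}
Method & Products & Bits of storage\\\hline
\texttt{RSI} & $s/\gamma$ & $sN$\\
\texttt{RBKI} & $s/\sqrt\gamma$ & $sN/\sqrt\gamma$\\
Lanczos with explicit deflation & $s/\sqrt\gamma$ & $sN$\\
Chebyshev filter, one vector at a time & $s/\sqrt\gamma$ & $(N+s^2)/\sqrt\gamma$\\
Bounded filter, one vector at a time & $s/\gamma$ & $N+s^2$\\
\texttt{RSCI} (this paper) & $s/\gamma^{1/2+o(1)}$ & $N+s^2$
\end{tabular}
\end{center}

\subsection{Theoretical analysis}

We introduce \emph{randomized saturated Chebyshev iteration} (\texttt{RSCI}). It builds a sharp filter from $\ell$ polynomials of low degree, and it caps the large eigenvalues after each one. For every input matrix, it computes a rank-$s$ approximation with
\begin{equation}\tag{\texttt{RSCI}}
T=\Ot\bigl(10^{\ell}s/\sqrt\gamma\bigr),\qquad
S=\Ot\bigl(\gamma^{-1/(2\ell)}(L+N+s^2)\bigr).
\end{equation}
The choice $\ell=\lceil\log(1/\gamma)/\log\log(1/\gamma)\rceil$ gives the last row of the table, where $o(1)$ refers to $\gamma\to0$. The approximation satisfies both a gapless and a gapped guarantee. See Theorem~\ref{thm:upper}.

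Conversely, every algorithm that provides the gapped guarantee has worst-case cost
\begin{equation}\tag{Lower bound}
T=\Omega\biggl(\frac{s}{\sqrt\gamma}\Bigl(1+\frac{s}{\sqrt S}\Bigr)\biggr).
\end{equation}
Thus a polynomial saving on the storage $s^2$ costs a polynomial factor in products. In particular, with $\Ot(N)$ bits, an invariant subspace of an $N\times N$ matrix can require nearly $N^{3/2}$ exact products, although $N$ products reveal the whole matrix. See Theorem~\ref{thm:lower}.

\subsection{Plan for the paper}

Section~\ref{sec:history} reviews earlier work, and Section~\ref{sec:goals} specifies the approximation that we seek. Sections~\ref{sec:code} and~\ref{sec:param} describe the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two main theorems.

\subsection{Notation}

All matrices are real, and $A^*$ is the transpose. We write $\norm{\cdot}$ and $\norm{\cdot}_{\rm F}$ for the spectral and Frobenius norms, and $\preceq$ for the positive-semidefinite (psd) order. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are nonincreasing. The product of the nonzero eigenvalues of $M$ is $\pdet M$. A Gaussian matrix has independent standard normal entries, and $T_d$ is the Chebyshev polynomial of degree $d$. The symbol $\Ot$ hides a fixed power of $\log(LN/(\gamma\eta\delta))$, where $\eta$ is a tolerance and $\delta$ is a failure probability.

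\section{History}\label{sec:history}

\subsection{Krylov methods with limited storage}

Musco and Musco \cite{MM} proved the gapless rate for \texttt{RBKI}, and Tropp and Webber \cite{TW} obtained explicit gapless and gapped bounds. In exact arithmetic, a Lanczos basis can be discarded and later regenerated. In finite precision, the recurrence loses orthogonality and convergence can be delayed \cite{Greenbaum}, although the Chebyshev rate survives for the largest eigenvalue \cite{MMS}.

Methods for many eigenvalues commonly keep at least one long vector per eigenvalue. Examples include Chebyshev-filtered subspace iteration \cite{Rutishauser}, repeated Lanczos runs with deflation \cite{Lazy}, and Lanczos with compression \cite{CKS}. The closest finite-precision guarantee to ours is due to Kacham and Woodruff \cite{KW}, who analyze the deflation approach. Their algorithm stores the computed vectors and orthogonalizes against them. Principal component projection \cite{FMMS,AL} stores no singular vectors, but its polynomial filters have degree at least of order $1/\gamma$.

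Several ingredients of our algorithm have precedents. Parallel sums and their variational formula come from Anderson and Duffin \cite{AD}. Tropp and Webber use them to analyze the randomized SVD; here they become a step of the computation. Applying a Nystr\"om approximation implicitly through a small core is a known preconditioning technique \cite{DMY}. Nakatsukasa and Freund \cite{NF} build sharp filters by composing rational functions of low degree. The new point is that a constant number of products suffices to cap an arbitrarily large part of the spectrum of low rank, and that these caps can be nested while keeping the Chebyshev rate.

\subsection{Lower bounds}

Braverman et al.\ \cite{BHSW} proved matrix--vector lower bounds by conditioning a Wishart matrix on adaptive queries. Zhang et al.\ \cite{Zhang} extended the argument to singular Wishart matrices and showed that rank-$s$ approximation requires $\Omega(\min\{L,N,s/\sqrt\gamma\})$ products. Neither work charges for storage.

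Our division of a computation into epochs is the method of Borodin and Cook \cite{BC}. Abrahamson \cite{Abrahamson} applied it to matrix problems with entrywise access. Marsden et al.\ \cite{MSSV} proved memory--query tradeoffs for nonsmooth convex optimization, where the oracle is nonlinear. We know of no earlier tradeoff for computing singular subspaces by randomized algorithms with exact matrix--vector products.

\section{Goals and consequences}\label{sec:goals}

\subsection{Goals}

Let $A=\sum_i\sigma_iu_iv_i^*$ satisfy $\norm A\le1$. Fix a rank $1\le s<\min\{L,N\}$ and parameters $\gamma,\eta,\delta\in(0,1/2]$.

\begin{definition}[Accurate SVD]\label{def:goal}
A \emph{soft truncation} of $A$ is a matrix $\tilde A=\sum_if_i\sigma_iu_iv_i^*$ with $0\le f_i\le1$ and
\[
f_i=1\quad\text{whenever}\quad\sigma_i\ge\max\{(1+\gamma)\sigma_{s+1},\eta\}.
\]
An \emph{accurate SVD} is a factorization $\hat A=\hat U\hat\Sigma\hat V^*$ with inner dimension at most $s$, where $\hat\Sigma$ is diagonal with positive nonincreasing entries and, for some soft truncation $\tilde A$,
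\[
\norm{\hat A-\tilde A}\le\eta,\qquad
\norm{\hat U^*\hat U-I}\le\eta,\qquad
\norm{\hat V^*\hat V-I}\le\eta.
\]
\end{definition}

All of our costs depend on $\eta$ only through $\log(1/\eta)$.

\subsection{Consequences}\label{sec:conseq}

An accurate SVD has the two properties that motivate \texttt{RBKI}.
\begin{enumerate}
\item \textbf{Gapless guarantee.} For every matrix, $\norm{A-\hat A}\le(1+\gamma)\sigma_{s+1}+2\eta$.
\item \textbf{Gapped guarantee.} Suppose that $\sigma_r\ge\max\{(1+\gamma)\sigma_{s+1},\eta\}$ and that $g=\sigma_r-\sigma_{r+1}$ exceeds a large constant times $\eta$. Then the first $r$ columns of $\hat V$ span a subspace within angle $O(\eta/g)$ of $\operatorname{span}\{v_1,\dots,v_r\}$.
\end{enumerate}
The first claim is immediate. For the second, replace $\hat U$ and $\hat V$ by their polar factors, which moves them by $O(\eta)$. The result is an exact SVD of a matrix within $O(\eta)$ of $\tilde A$. The leading $r$ triplets of $\tilde A$ are those of $A$, and its other singular values are at most $\sigma_{r+1}$, so Wedin's theorem \cite{Wedin} applies. Thus the small gap $g$ enters the cost only through a logarithm.

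\section{Pseudocode}\label{sec:code}

The algorithm uses a large number $K$, degrees $d_1,\dots,d_{\ell+1}$, and test matrices $\Omega_j\in\R^{N\times k}$ that are regenerated from short seeds. Section~\ref{sec:param} specifies all of them.

\subsection{The filter}

For $u\ge0$, define an amplifying polynomial and a saturating function:
\[
p_d(u)=T_d(\sqrt u)^2=\tfrac12\bigl(1+T_d(2u-1)\bigr),\qquad
\psi(u)=\frac{Ku}{K+u}.
\]
For a psd matrix $F$, the matrix $\psi(F)$ is the parallel sum of $F$ and $KI$. Given a threshold $\tau>0$, put $M_0=A^*A/\tau$. For $j=1,\dots,\ell+1$, define
\begin{equation}\label{eq:rec}
\begin{gathered}
F_j=p_{d_j}(M_{j-1}),\qquad
C_j=I+\Omega_j^*(F_j^3+KF_j^2)\Omega_j,\\
M_j=F_j-F_j^2\Omega_jC_j^{-1}\Omega_j^*F_j^2.
\end{gathered}
\end{equation}
We will see that $M_j\approx\psi(F_j)$. Only the seeds and the $k\times k$ matrices $C_j^{-1}$ are stored.

\begin{algorithm}[\texttt{Apply}$(j,x)$, which returns $M_jx$]\leavevmode
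\begin{enumerate}
\item If $j=0$, return $A^*(Ax)/\tau$.
\item Compute $c=C_j^{-1}\Omega_j^*F_j(F_jx)$.
\item Return $F_j(x-F_j\Omega_jc)$.
\end{enumerate}
Each of the four products with $F_j$ is evaluated by the three-term Chebyshev recurrence, with $d_j$ calls to \texttt{Apply}$(j-1,\cdot)$.
\end{algorithm}

\begin{algorithm}[\texttt{Build}$(\tau)$]
For $j=1,\dots,\ell+1$:
\begin{enumerate}
\item Draw a fresh test matrix $\Omega_j$.
\item Form $\Omega_j^*F_j^a\Omega_j$ for $a=1,2,3$, one column at a time.
\item Evaluate $\lambda_{s+1}(\Omega_j^*F_j\Omega_j)$ with error less than $1$. If the result exceeds $2$, stop and \emph{reject} $\tau$.
\item Form and store $C_j^{-1}$.
\end{enumerate}
If every level passes the test, \emph{accept} $\tau$.
\end{algorithm}

\subsection{\texttt{RSCI}}

The main routine searches for a threshold and then applies a regularized randomized SVD to the filtered matrix.

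\begin{algorithm}[\texttt{RSCI}]\leavevmode
\begin{enumerate}
\item Let $\tau_i=(1+\gamma)^{-i}$, and let $i_*$ be the first index with $\tau_{i_*}\le\eta^2/2$. Run \texttt{Build} at $\tau_0$ and $\tau_{i_*}$. If $\tau_{i_*}$ is accepted, set $\tau=\tau_{i_*}$. Otherwise, bisect on $i$ to find an accepted $\tau=\tau_i$ with $\tau_{i+1}$ rejected. Keep the seeds and cores from the run that accepted $\tau$.
\item Let $B=AM_{\ell+1}/K$, draw a fresh test matrix $\Omega$, and let $Y=B\Omega$. Form $Y^*Y$ and $Y^*BB^*Y$, one column at a time.
\item Let $Z=Y(Y^*Y+\beta^2I)^{-1/2}$. Diagonalize the $k\times k$ matrix $Z^*BB^*Z$. Collect its eigenvalues that are at least $\eta^2/16$ in $\hat\Sigma^2$ and the corresponding eigenvectors in $W$.
\item Compute and emit the columns of $\hat U=ZW$ and $\hat V=B^*ZW\hat\Sigma^{-1}$, one at a time.
\end{enumerate}
The matrices $B$, $Y$, and $Z$ are applied to vectors but never formed.
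\end{algorithm}

\section{Parameter choices}\label{sec:param}

\subsection{Test matrices}

We use the following theorem of Nelson and Nguyen \cite{NN}. For each $p\ge2$ and $\delta'\in(0,1/2]$, there is a random $k\times N$ matrix $\Pi$ with $k\le p\operatorname{polylog}(p/\delta')$ such that $\sigma_p(\Pi U)\ge1/2$ with probability at least $1-\delta'$, for each fixed $U$ with $p$ orthonormal columns. Each column of $\Pi$ has unit norm and $\operatorname{polylog}(p/\delta')$ nonzero entries. The entries are determined by $O(\log(p/\delta'))$-wise independent hash functions.

Take $p=s+1$ and $\Omega=\Pi^*/\sqrt N$, or take $\Omega=I$ if $k$ would exceed $N$. With $\kappa=2\sqrt N$, the theorem says that
\begin{equation}\label{eq:embed}
\norm\Omega\le1\quad\text{and}\quad\sigma_{s+1}(U^*\Omega)\ge1/\kappa
\end{equation}
with probability at least $1-\delta'$. The algorithm draws $\Ot(1)$ test matrices, and we let $\delta'$ be $\delta$ divided by this number. Then $k=\Ot(s)$, each seed has $\Ot(1)$ bits, and a product with $\Omega$ or $\Omega^*$ takes $\Ot(N)$ operations.

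\subsection{Degrees and saturation level}

Fix an integer $1\le\ell\le\log_2(1/\gamma)$, and put $\beta=\eta^2/(100\kappa)$. Let $K\ge\max\{16,L\}$ be the least power of two for which
\begin{equation}\label{eq:K}
(\ell+1)\,\gamma^{-4}(\log_2K)^2\sqrt N\cdot\frac{73\kappa^6}{K}\le\beta.
\end{equation}
Thus $\log K=O(\log(LN/(\gamma\eta)))$. The degrees are
\[
d_1=\dots=d_\ell=\rho:=\bigl\lceil\sqrt2\,\gamma^{-1/(2\ell)}\bigr\rceil\le\tfrac52\gamma^{-1/(2\ell)},
\qquad d_{\ell+1}=\log_2K.
\]

\section{Analysis of \texttt{RSCI}}\label{sec:upper}

Our first main result bounds the cost of the algorithm in finite precision.

\begin{theorem}[\texttt{RSCI} cost]\label{thm:upper}
Let $A\in\R^{L\times N}$ satisfy $\norm A\le1$, and choose parameters as in Sections~\ref{sec:goals} and~\ref{sec:param}. Run \texttt{RSCI} in fixed-point arithmetic with a suitable word length $w=\Ot(\gamma^{-1/(2\ell)})$, where the products with $A$ and $A^*$ are rounded to the same precision. With probability at least $1-\delta$, it emits an accurate SVD. It uses
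\[
\Ot\bigl(10^\ell s/\sqrt\gamma\bigr)\text{ products}
\quad\text{and}\quad
\Ot\bigl(\gamma^{-1/(2\ell)}(L+N+s^2)\bigr)\text{ bits of storage}.
\]
The other work amounts to $\Ot(L+N+s^2)\operatorname{poly}(w)$ bit operations per product.
\end{theorem}

With $\ell\approx\log(1/\gamma)/\log\log(1/\gamma)$, the theorem and its proof have three further implications.
\begin{enumerate}
\item \textbf{No orthogonalization cost.} For a sparse matrix, the total bit complexity is
\[
\Ot\bigl((\nnz(A)+L+N+s^2)\,s\,\gamma^{-1/2-o(1)}\bigr).
\]
The usual term $Ns^2$ is absent.
\item \textbf{A compressed spectral filter.} The seeds and cores occupy $\Ot(s^2)$ bits. Once they are known, the soft projection $M_{\ell+1}/K$ onto the leading singular vectors can be applied to any vector with $\Ot(\gamma^{-1/2-o(1)})$ products.
\item \textbf{Any block size.} The columns in each stage can be processed $b\le s$ at a time. This takes $\Ot((s/b)\gamma^{-1/2-o(1)})$ block multiplications and $\Ot(b(L+N)+s^2)$ bits.
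\end{enumerate}

\subsection{Overview of technical approach}

A Chebyshev polynomial of degree $\rho$ enlarges a small gap by a factor $\rho^2$, but it can also raise the norm from $K$ to about $K^\rho$. Saturation returns the norm to $K$ and barely moves the eigenvalues near $1$. Since at most $s$ eigenvalues are large, saturation needs only four products, whatever their size. The product counts therefore multiply across levels, giving $(4\rho)^\ell$. The precision requirements only add, giving $O(\ell\rho\log K)$ bits.

\subsection{Saturation using parallel sums}

\begin{lemma}[Four products suffice]\label{lem:sat}
Let $F$ be psd, and define
\[
M=F-F^2\Omega\bigl(I+\Omega^*(F^3+KF^2)\Om\bigr)^{-1}\Omega^*F^2.
\]
Then $0\preceq\psi(F)\preceq M\preceq F$. Suppose also that \eqref{eq:embed} holds for the leading $s+1$ eigenvectors of $F$ and that $\lambda_{s+1}(F)\le3\kappa^2$. Then
\[
\norm{M-\psi(F)}\le73\kappa^6/K.
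\]
\end{lemma}

\begin{proof}
Fix a unit vector $x$. Completing the square gives
\begin{align*}
Q(y)&:=(x-y)^*F(x-y)+K\norm y^2\\
&=x^*\psi(F)x+(y-y_\star)^*(F+KI)(y-y_\star),
\end{align*}
where $y_\star=(F+KI)^{-1}Fx$. Minimizing a quadratic in $c$ gives
\[
x^*Mx=\min_c\bigl\{Q(F\Omega c)+\norm c^2\bigr\}.
\]
The two identities show that $M\succeq\psi(F)$, and the choice $c=0$ shows that $M\preceq F$.

Work in an eigenbasis of $F$. Use the subscript $a$ for the leading $s+1$ coordinates and $b$ for the rest. By \eqref{eq:embed}, the block $\Omega_a$ has a right inverse $\Omega_a^\dagger$ with norm at most $\kappa$. Choose
\[
c=\Omega_a^\dagger(F_a+KI)^{-1}x_a,\qquad\text{so that}\quad\norm c\le\kappa/K.
\]
The leading block of $F\Omega c-y_\star$ vanishes. The trailing block is $F_b\Omega_bc-F_b(F_b+KI)^{-1}x_b$, whose norm is at most $3\kappa^2(\kappa+1)/K\le6\kappa^3/K$. Since $\norm{F_b+KI}\le2K$,
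\[
x^*(M-\psi(F))x\le2K(6\kappa^3/K)^2+\kappa^2/K^2\le73\kappa^6/K.\qedhere
\]
\end{proof}

\subsection{Chebyshev polynomials}

Let $h_j=\psi\circ p_{d_j}$. For $0\le j\le\ell$, let $g_j=h_{\ell+1}\circ\dots\circ h_{j+1}$, and let $g_{\ell+1}$ be the identity. The ideal filter is $\phi=g_0/K$.

\begin{lemma}[Saturated Chebyshev filter]\label{lem:cheb}
The following properties hold on $[0,\infty)$.
\begin{enumerate}
\item We have $0\le\phi\le1$, and $\phi(u)\ge1-1/K$ for $u\ge1+\gamma$.
\item Each $g_j$ has Lipschitz constant at most $K\gamma^{-4}(\log_2K)^2$.
\end{enumerate}
\end{lemma}

The proof appears in Appendix~\ref{app:cheb}. It is important that part~2 contains just one factor of $K$, rather than one for each level.

\begin{proposition}[Outcome of \texttt{Build}]\label{prop:build}
Run \texttt{Build}$(\tau)$ in exact arithmetic, allowing the stated error in step~3. Suppose that each $\Omega_j$ satisfies \eqref{eq:embed} for the leading $s+1$ eigenvectors of $F_j$.
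\begin{enumerate}
\item If $\tau\ge\sigma_{s+1}^2$, then $\tau$ is accepted.
\item If level $j$ passes the test, then $\norm{M_j}\le2K$.
\item If $\tau$ is accepted, then $\lambda_{s+1}(M_{\ell+1}/K)\le\beta$ and $\norm{M_{\ell+1}/K-\phi(M_0)}\le\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
All the matrices $F_j$ and $M_j$ are psd. Condition \eqref{eq:embed} implies
\begin{equation}\label{eq:test}
\kappa^{-2}\lambda_{s+1}(F_j)\le\lambda_{s+1}(\Omega_j^*F_j\Omega_j)\le\lambda_{s+1}(F_j).
\end{equation}
If $\tau\ge\sigma_{s+1}^2$, then $M_0$ has at most $s$ eigenvalues above $1$. This property passes from $M_{j-1}$ to $F_j$ because $p_d$ maps $[0,1]$ into itself. It passes from $F_j$ to $M_j$ because $M_j\preceq F_j$. By \eqref{eq:test}, every test succeeds, which proves part~1.

If level $j$ passes, then \eqref{eq:test} gives $\lambda_{s+1}(F_j)\le3\kappa^2$. Lemma~\ref{lem:sat} yields
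\[
\norm{M_j-h_j(M_{j-1})}\le73\kappa^6/K,\qquad\lambda_{s+1}(M_j)\le3\kappa^2.
\]
In view of \eqref{eq:K}, these bounds prove part~2 and the first claim of part~3.

For the last claim, recall that a function $g$ with Lipschitz constant $D$ satisfies $\norm{g(X)-g(X')}_{\rm F}\le D\norm{X-X'}_{\rm F}$ for symmetric matrices. Indeed, for eigenpairs $(\alpha,x)$ of $X$ and $(\alpha',x')$ of $X'$, we have $x^*(g(X)-g(X'))x'=(g(\alpha)-g(\alpha'))\,x^*x'$. Since $g_{j-1}=g_j\circ h_j$, telescoping gives
\begin{align*}
\norm{M_{\ell+1}-g_0(M_0)}_{\rm F}
&\le\sum_{j=1}^{\ell+1}\norm{g_j(M_j)-g_j(h_j(M_{j-1}))}_{\rm F}\\
&\le(\ell+1)K\gamma^{-4}(\log_2K)^2\sqrt N\cdot\frac{73\kappa^6}{K}\le K\beta.\qedhere
\end{align*}
\end{proof}

\subsection{Error bounds and costs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout, $F_j$, $M_j$, and $B$ denote the exact matrices determined by the threshold and the test matrices. Each test matrix is independent of the matrix that it sketches. With probability at least $1-\delta$, condition \eqref{eq:embed} therefore holds at every level of every call to \texttt{Build}, and also for $\Omega$ and the leading $s+1$ right singular vectors of $B$. We work on this event.

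\emph{The filtered matrix.} A rejected threshold is smaller than $\sigma_{s+1}^2$. Hence $\tau_0$ is accepted, and the selected threshold satisfies
\[
(1+\gamma)\tau\le\max\{(1+\gamma)^2\sigma_{s+1}^2,\eta^2\}.
\]
Put $f_i=1$ if $\sigma_i^2\ge(1+\gamma)\tau$, and put $f_i=\phi(\sigma_i^2/\tau)$ otherwise. This defines a soft truncation $\tilde A$. Lemma~\ref{lem:cheb} and Proposition~\ref{prop:build} give
\[
\norm{B-\tilde A}\le\beta+1/K\le2\beta,\qquad\sigma_{s+1}(B)\le\beta.
\]

\emph{The factorization.} Let $V_a$ contain the leading $s+1$ right singular vectors of $B$, and set $X=(V_a^*\Omega)^\dagger V_a^*$. Then $\norm X\le\kappa$ and $V_a^*(I-\Omega X)=0$, so
\[
\norm{B-YX}=\norm{B(I-V_aV_a^*)(I-\Omega X)}\le\beta(1+\kappa).
\]
The matrix $R=I-ZZ^*=\beta^2(YY^*+\beta^2I)^{-1}$ satisfies $0\preceq R\preceq I$ and $\norm{RY}\le\beta/2$. Consequently, $\norm{RB}\le3\kappa\beta$.

Since $\norm Z\le1$ and $\beta<\eta/4$, step~3 of \texttt{RSCI} keeps at most $s$ eigenvalues. By construction, $\hat V^*\hat V=I$, and $\hat A=ZWW^*Z^*B$ lies within $\eta/4$ of $ZZ^*B$. Thus
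\[
\norm{\hat A-\tilde A}\le\eta/4+3\kappa\beta+2\beta\le\eta/2.
\]
The identity $Z^*B\hat V=W\hat\Sigma$ implies both $\hat U=(I-R)B\hat V\hat\Sigma^{-1}$ and $\hat U^*B\hat V\hat\Sigma^{-1}=I$. Therefore
\[
\norm{\hat U^*\hat U-I}=\norm{\hat U^*RB\hat V\hat\Sigma^{-1}}\le12\kappa\beta/\eta\le\eta/2.
\]

\emph{Rounding errors.} Carry $w$ bits on each side of the binary point. Let $\epsilon_j\ge2^{-w}$ be such that the computed value of \texttt{Apply}$(j,x)$ is within $\epsilon_j\max\{1,\norm x\}$ of $M_jx$. All dimensions are at most $K$, and $1/\tau\le4/\eta^2\le K$. We may therefore take $\epsilon_0=K^{O(1)}2^{-w}$.

Whenever level $j$ is reached, $\norm{M_{j-1}}\le2K$. Each step of the Chebyshev recurrence increases norms and errors by at most $K^{O(1)}$. Hence the products with $F_j$ and the computed cores have error at most $K^{O(d_j)}\epsilon_{j-1}$, provided this quantity is small. Because $C_j\succeq I$, the computed inverse has an error of the same order. It follows that
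\[
\epsilon_j\le K^{O(d_j)}\epsilon_{j-1},\qquad\text{and so}\qquad
\epsilon_{\ell+1}\le K^{O(\ell\rho+\log K)}2^{-w}.
\]
Similarly, every intermediate quantity is bounded by $K^{O(\ell\rho+\log K)}$. Take $w$ to be a sufficiently large constant times $(\ell\rho+\log K)\log K$. Then there is no overflow, and all of these errors are smaller than any prescribed fixed power of $1/K$. In particular, the tests in \texttt{Build} have the required accuracy.

For the small dense problems, use backward stable routines, such as Cholesky factorization and the Jacobi eigenvalue method \cite{GVL}. They need $O(k^2)$ words and $k^3\operatorname{poly}(w)$ bit operations. The inverse square root in \texttt{RSCI} acts on a matrix bounded below by $\beta^2I$, so it amplifies errors by at most $K^{O(1)}$. The computed $W$ and $\hat\Sigma^2$ are close to exact eigenpairs of a matrix within some tiny $\epsilon$ of $Z^*BB^*Z$. The factorization bounds then change by $O(\epsilon/\eta^2)$. The remaining allowance $\eta/2$ covers this change and the rounding of the output.

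\emph{Costs.} One call to \texttt{Apply}$(\ell+1,\cdot)$ uses
\[
2\prod_{j=1}^{\ell+1}(4d_j)\le8\cdot10^\ell\gamma^{-1/2}\log_2K
\]
products. Each call to \texttt{Build} costs as much as $O(k)$ such calls, as do steps 2--4 of \texttt{RSCI}. The search calls \texttt{Build} $\Ot(1)$ times. Each recursion level holds $O(1)$ vectors and $O(1)$ cores, for a total of $O(\ell(L+N+k^2))$ words. The number of vector operations, test-matrix products, and core products is proportional to the number of products with $A$. The dense factorizations fit within the same work bound.
\end{proof}

\section{Analysis of arbitrary algorithms}\label{sec:lower}

Our second main result concerns the gapped guarantee with $s=2r$. We say that a subspace $\mathcal Y$ is \emph{$\xi$-close} to a subspace $\mathcal K$ if every unit vector in $\mathcal Y$ lies within distance $\xi$ of $\mathcal K$.

\begin{theorem}[Storage lower bound]\label{thm:lower}
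There is an absolute constant $c>0$ with the following property. Let $r\ge2$, $0<\gamma\le c$, and $S\ge\log_2r$. For some $N\le r/\sqrt\gamma$, consider the symmetric $N\times N$ matrices that satisfy
\begin{equation}\label{eq:class}
\tfrac12I\preceq A\preceq I,\qquad
\sigma_r\ge(1+\gamma)\sigma_{2r+1},\qquad
\sigma_r-\sigma_{r+1}\ge c\gamma/r^2.
\end{equation}
Suppose that a randomized algorithm in the model of Section~\ref{sec:model} uses $S$ bits and $T$ exact products. Suppose that on each such matrix, with probability at least $2/3$, its output consists of $r$ independent vectors whose span is $(1000r)^{-1}$-close to the leading $r$-dimensional eigenspace. Then
\[
T\ge\frac{cr}{\sqrt\gamma}\max\Bigl\{1,\frac r{\sqrt S}\Bigr\}.
\]
\end{theorem}

By Section~\ref{sec:conseq}, \texttt{RSCI} solves this problem with $s=2r$ and with $\eta$ a small constant times $\gamma/r^3$. Its product count and its $s^2$ storage term are therefore both optimal, up to logarithms and a factor $\gamma^{-o(1)}$. The hard matrices are well conditioned, and the required accuracy is only polynomially small.

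The proof shows that a short computation finds $j$ leading eigenvectors with probability at most about $2^{-j^2}$. A state of $S$ bits can raise this probability by at most $2^S$, so it helps with only about $\sqrt S$ vectors at a time.

\subsection{A hidden null space}

Let $G$ be an $n\times n$ Gaussian matrix, and let $Q$ be an independent Haar orthogonal matrix of order $n+j$. Write $\mathcal D(n,j)$ for the distribution of
\[
M=Q\begin{bmatrix}G^*G&0\\0&0_{j\times j}\end{bmatrix}Q^*.
\]
A singular Wishart matrix has a gap above its null space that grows with the nullity. The distribution $\mathcal D(n,j)$ has no such repulsion, and this is the source of the exponent $j^2$ in the next result.

\begin{lemma}[Finding the whole null space]\label{lem:whole}
Let $j,t\ge1$ and $t+j\le n/2$. Suppose that an algorithm with unlimited storage makes $t$ adaptive products with $M\sim\mathcal D(n,j)$. For each $\xi>0$, the probability that $\ker M$ is $\xi$-close to the span of the queries is at most $(\mathrm e\xi)^{j^2}$.
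\end{lemma}

\begin{proof}
We may assume that the queries are orthonormal. Collect them in $V$, let $P=I-VV^*$, and let $U$ be an orthonormal basis for $\ker M$. On the event $\mathcal E$ in question, $\det(U^*PU)\le\xi^{2j}$.

Let $\E_0$ denote expectation when the same algorithm is run on $M=XX^*$, where $X$ is an $(n+j)\times n$ Gaussian matrix. This matrix is orthogonally invariant, and its nonzero eigenvalues have density proportional to
\[
\prod_{a<b}|\lambda_a-\lambda_b|\prod_a\lambda_a^{(j-1)/2}\mathrm e^{-\lambda_a/2};
\]
see \cite[Cor.~3.2.19]{Muirhead}. Multiplication by $(\pdet M)^{-j/2}$ produces the eigenvalue density of $G^*G$. Hence
\begin{equation}\label{eq:tilt}
\mathbb P(\mathcal E)=\frac{\E_0[1_{\mathcal E}(\pdet M)^{-j/2}]}{\E_0(\pdet M)^{-j/2}}.
\end{equation}

Let $M'$ be the Schur complement of the block $V^*MV$ in $M$. It has nullity $j$. For $\epsilon>0$, we have $\det(M+\epsilon P)=\det(V^*MV)\det(M'+\epsilon I)$. Comparing the coefficients of $\epsilon^j$ gives
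\begin{equation}\label{eq:det}
\pdet(M)\det(U^*PU)=\det(V^*MV)\pdet(M').
\end{equation}
For $\nu>j$, define the inverse moment
\[
m(\nu)=\E(\chi^2_\nu)^{-j/2}=2^{-j/2}\,\frac{\Gamma((\nu-j)/2)}{\Gamma(\nu/2)}.
\]
By Lemmas~\ref{lem:gauss} and~\ref{lem:wishart}, the two factors on the right of \eqref{eq:det} are independent under $\E_0$, and
\begin{gather*}
\E_0\det(V^*MV)^{-j/2}=\prod_{\nu=n-t+1}^nm(\nu),\\
\E_0(\pdet M')^{-j/2}=\prod_{\nu=j+1}^{n+j-t}m(\nu),\qquad
\E_0(\pdet M)^{-j/2}=\prod_{\nu=j+1}^{n+j}m(\nu).
\end{gather*}
Substituting \eqref{eq:det} into \eqref{eq:tilt}, we find
\[
\mathbb P(\mathcal E)\le\xi^{j^2}\prod_{\nu=n-t+1}^n\frac{m(\nu)}{m(\nu+j)}
=\xi^{j^2}\prod_{\nu=n-t+1}^n\frac{\Gamma(\frac{\nu-j}2)\Gamma(\frac{\nu+j}2)}{\Gamma(\frac\nu2)^2}.
\]
Every argument of $\Gamma$ is at least $n/4\ge1$. In this range, $(\log\Gamma)''(x)\le x^{-1}+x^{-2}\le8/n$. The logarithm of each factor is a second difference with step $j/2$, so it is at most $2j^2/n$. There are at most $n/2$ factors, which completes the proof.
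\end{proof}

A larger null space does not make $j$ of its vectors much easier to find.

\begin{proposition}[Finding part of the null space]\label{prop:part}
Let $1\le j\le r\le n/8$. Suppose that an algorithm with unlimited storage makes at most $n/4$ products with $M\sim\mathcal D(n,r)$. The probability that it returns a $j$-dimensional subspace that is $(1000r)^{-1}$-close to $\ker M$ is at most $2^{1-j^2}$.
\end{proposition}

\begin{proof}
Let $p$ be this probability. Given $\tilde M\sim\mathcal D(n,j)$, draw a Haar orthogonal matrix $O$ of order $n+r$ and run the algorithm on
\[
M=O\begin{bmatrix}\tilde M&0\\0&0\end{bmatrix}O^*\sim\mathcal D(n,r).
\]
Each product with $M$ costs one product with $\tilde M$. Given $M$ and the algorithm's randomness, the subspace $\mathcal K=O(\ker\tilde M\oplus0)$ is uniformly distributed among the $j$-dimensional subspaces of $\ker M$.

Suppose that the algorithm succeeds, and let $Y$ be an orthonormal basis for its output. The projection of $Y$ onto $\ker M$ has smallest singular value at least $1/2$. By part~4 of Lemma~\ref{lem:gauss}, with conditional probability at least $1/2$, its projection onto $\mathcal K$ has smallest singular value at least $1/(160r)$.

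Let $\tilde Y$ consist of the first $n+j$ rows of $O^*Y$. In the favorable case, each unit vector $z\in\ker\tilde M$ is the projection onto $\ker\tilde M$ of some $\tilde Ya$ with $\norm a\le160r$. The component of $\tilde Y$ in the range of $\tilde M$ has norm at most $1/(1000r)$, so $\norm{\tilde Ya-z}\le0.16$. Now query the $j$ columns of $\tilde Y$. The total number $t$ of queries satisfies $t+j\le n/2$, so Lemma~\ref{lem:whole} gives $p/2\le(0.16\,\mathrm e)^{j^2}\le2^{-j^2}$.
\end{proof}

\subsection{Division into epochs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lfloor r/(1200\sqrt\gamma)\rfloor$ and $N=n+r$. If $c$ is small enough, then $n\ge8r$ and $N\le r/\sqrt\gamma$. Draw $M\sim\mathcal D(n,r)$, and set $A=I-M/(18n)$. Products with $A$ and with $M$ are equivalent.

We first check \eqref{eq:class} using parts 1 and 2 of Lemma~\ref{lem:gauss}. Each of the events
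\[
\norm G\le3\sqrt n,\qquad
\sigma_{n-r}(G)\ge\frac r{100\,\mathrm e\sqrt n},\qquad
\sigma_n(G)\ge\frac1{235\sqrt n}
\]
has probability at least $0.99$. For the middle one, delete $r$ columns of $G$ and apply Markov's inequality to the norm of the pseudoinverse. When all three hold, $\tfrac12I\preceq A\preceq I$, the leading $r$-dimensional eigenspace of $A$ is $\ker M$, and
\[
\sigma_r=1,\qquad
1-\sigma_{2r+1}\ge\frac{r^2}{18(100\,\mathrm e\,n)^2}\ge\gamma,\qquad
1-\sigma_{r+1}\ge\frac1{18(235n)^2}\ge\frac{c\gamma}{r^2}.
\]
Thus the algorithm succeeds on this random input with probability greater than $1/2$.

Put $t_0=\lfloor n/4\rfloor$. Proposition~\ref{prop:part} with $j=r\ge2$ shows that $T>t_0$. Divide the computation into $E=\lceil T/t_0\rceil\le2T/t_0$ epochs of at most $t_0$ steps, and let
\[
j=\bigl\lceil\sqrt{2S+4}\,\bigr\rceil\le4\sqrt S.
\]
Suppose that $Ej\le r$. In every successful run, some epoch emits at least $j$ vectors. The first $j$ of them span a subspace that is $(1000r)^{-1}$-close to $\ker M$.

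An epoch number and a starting state together specify a randomized algorithm that makes at most $t_0$ products. There are at most $E2^S$ such algorithms, and this list does not depend on $M$. Since $E\le r\le2^S$, Proposition~\ref{prop:part} and a union bound limit the success probability to
\[
E\,2^S\,2^{1-j^2}\le2^{2S+1-j^2}\le1/8.
\]
This is a contradiction. Hence $Ej>r$, and $T\ge t_0r/(8\sqrt S)$. The theorem follows because $t_0$ is at least a constant times $r/\sqrt\gamma$.
\end{proof}

\section{Conclusion}

The worst-case rate of randomized block Krylov iteration does not depend on a stored basis. Up to subpolynomial factors, it can be attained in finite precision with one long vector and one $s\times s$ core. No algorithm in our model can provide the gapped guarantee at this rate with polynomially less than $s^2$ storage.

The results have several limits. The upper bound is asymptotic, contains a factor $\gamma^{-o(1)}$, and uses polylogarithmic word length, so we make no claim about practical speed. It reproduces the worst-case guarantees of \texttt{RBKI}, rather than its behavior on each individual matrix. The lower bound assumes that whole vectors are emitted and cannot be read back. We do not know whether a similar bound holds for computing a single singular vector.

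\appendix

\section{Random matrix theory}

\begin{lemma}[Gaussian matrices]\label{lem:gauss}
Let $G$ be an $a\times b$ Gaussian matrix with $a\ge b$.
\begin{enumerate}
\item We have $\E\norm G\le2\sqrt a$ and $\mathbb P\{\norm G>3\sqrt a\}\le\mathrm e^{-a/2}$. If $b\ge2$ and $a-b\ge2$, then $\E\norm{G^\dagger}\le\mathrm e\sqrt a/(a-b)$.
\item If $a=b$, then $\mathbb P\{\sigma_a(G)\le x/\sqrt a\}\le2.35x$ for $x>0$.
\item The determinant of $G^*G$ is distributed as a product of independent variables $\chi^2_\nu$ for $\nu=a-b+1,\dots,a$.
\item With probability at least $1/2$, the orthogonal projection from a fixed $b$-dimensional subspace of $\R^a$ onto a uniformly random $b$-dimensional subspace has smallest singular value at least $1/(80a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 follows from \cite[Props.~10.1--10.3]{HMT}, part~2 is in \cite[Thm.~3.3]{SST}, and part~3 is \cite[Thm.~3.2.15]{Muirhead}. For part~4, represent the random subspace as the range of $G$, and let $G_1$ be the first $b$ rows. The singular value in question is
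\[
\sigma_b\bigl(G_1(G^*G)^{-1/2}\bigr)\ge\sigma_b(G_1)/\norm G.
\]
The numerator is at least $0.1/\sqrt b$ except with probability $0.235$. The denominator is at most $8\sqrt a$ except with probability $0.25$.
\end{proof}

The next result is due to \cite{BHSW} for square factors and to \cite[Lem.~4.1]{Zhang} for rectangular factors. We include the short argument.

\begin{lemma}[Adaptive queries to a Wishart matrix]\label{lem:wishart}
Let $M=XX^*$, where $X$ is a $d\times n$ Gaussian matrix and $d\ge n$. Let $V$ contain $t<n$ adaptively chosen orthonormal queries. Then $\det(V^*MV)$ is distributed as a product of independent variables $\chi^2_\nu$ for $\nu=n-t+1,\dots,n$. Given the queries and responses, the Schur complement of $V^*MV$ in $M$ is distributed as $DD^*$, where $D$ is a $(d-t)\times(n-t)$ Gaussian matrix.
\end{lemma}

\begin{proof}
Fix the algorithm's randomness, and rotate so that the first query is the first coordinate vector. Let $z^*$ be the first row of $X$, and let $X_2$ contain the other rows. The response consists of the pivot $\norm z^2\sim\chi^2_n$ and the vector $X_2z$. The Schur complement is $X_2(I-zz^*/\norm z^2)X_2^*$. Given $z$ and $X_2z$, it has the stated distribution for $t=1$. Given the first response, a product of $M$ with a vector orthogonal to the first query is equivalent to a product with this Schur complement. The result follows by induction, since $\det(V^*MV)$ is the product of the pivots.
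\end{proof}

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

The polynomial $p_d$ has all its roots in $[0,1)$, with $p_d(1)=1$ and $p_d'(1)=d^2$. It is increasing and convex on $[1,\infty)$.

For part~1, suppose that $u\ge1+x$ with $\gamma\le x\le1$. Then $p_\rho(u)\ge1+y$, where $y=\min\{\rho^2x,2\}\ge\gamma$. The function $\psi$ is increasing and satisfies $\psi(v)\ge v-v^2/K$. Since $K\ge18/\gamma$,
\[
\psi(p_\rho(u))\ge1+y-9/K\ge1+\min\{\rho^2x/2,1\}.
\]
We have $(\rho^2/2)^\ell\gamma\ge1$, so the first $\ell$ levels map $[1+\gamma,\infty)$ into $[2,\infty)$. The last degree $d=\log_2K\ge4$ satisfies
\[
p_d(2)\ge\tfrac14(1+\sqrt2)^{2d}\ge4^d=K^2.
\]
Therefore $\phi(u)\ge\psi(K^2)/K\ge1-1/K$ for $u\ge1+\gamma$. The bound $0\le\phi\le1$ follows from $0\le\psi\le K$.

For part~2, let $\omega(u)=\max\{1,u\}$. We claim that, for all $u\ge0$,
\[
|p_d'(u)|\,\omega(u)\le d^2\omega(p_d(u)),\qquad
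\psi'(u)\,\omega(u)\le\omega(\psi(u)).
\]
On $[0,1]$, the first inequality is the bound $|T_d'|\le d^2$ on $[-1,1]$. For $u\ge1$, write $up_d'(u)/p_d(u)=\sum_iu/(u-a_i)$ in terms of the roots $a_i$. This sum is nonincreasing and equals $d^2$ at $u=1$. The second inequality follows from $\psi'\le1$ and $u\psi'(u)\le\psi(u)$.

For $j\le\ell$, the chain rule now gives
\[
|g_j'(u)|\le\omega(g_j(u))\prod_{i>j}d_i^2\le K\rho^{2\ell}(\log_2K)^2.
\]
Finally, $\rho^{2\ell}\le8^\ell/\gamma\le\gamma^{-4}$ because $\ell\le\log_2(1/\gamma)$. The case $j=\ell+1$ is trivial. \qed

\end{document}
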